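# Variance Bounds for Power Grid Reliability Estimation via Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**—Renewable generation makes power injections random, so grid operators need to estimate the small probability that some operating limit is exceeded. Lukashevich and Maximov estimate it by sampling from a mixture whose weights are tuned by mirror descent. Their main theorem bounds the variance of the estimate by appealing to the convergence theory of stochastic convex optimization. We prove this theorem in a few lines from one bound on the likelihood ratio. The proof shows that the theorem's step-size condition is too restrictive to yield convergence to the optimal variance. We therefore also prove that convergence, by a short direct argument valid for every step size. This second result needs a corrected gradient and, unless failures are rare, a corrected constant. Explicit test cases show that both corrections are necessary.

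## I. Introduction

Wind and solar output fluctuates, and a large fluctuation can push a line or a generator beyond its limit. In a well-operated grid this happens rarely, so plain Monte-Carlo simulation spends nearly all of its samples on safe states.

One family of remedies samples from a mixture with fixed weights. The ALOE method [2] conditions the injections on one violated constraint at a time, and weights each constraint by its probability. Hesterberg [3] observed that a lower bound on a mixture weight bounds the likelihood ratio, and hence the variance. He and Owen [4] optimize the weights on a pilot sample. These methods do not learn from the samples that form the estimate.

A second family updates the sampler after every draw. Ryu and Boyd [5] do so for exponential families, and obtain variance $V^*/N+O(N^{-3/2})$ from $N$ samples, where $V^*$ is the best per-sample variance. Lukashevich and Maximov [1] carry this plan over to mixtures of $J$ conditional Gaussians. Their main result [1, Theorem 5] has a remainder proportional to $\sqrt{\log J}$. Its derivation establishes convexity of the variance, differentiates under the integral, estimates a Lipschitz constant and the gradient noise, and invokes a general mirror descent theorem [6].

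Related schemes appear in online learning. Salehi, Celis and Thiran [8] adapt the exponential weights analysis of [7] to the sampling of data points, and come within a factor of three of the optimum. Zhao et al. [9] run entropic mirror descent on a truncated simplex. In both works the components have disjoint supports. Borsos et al. [10] allow overlapping components, but use Newton steps, and their bound is polynomial in $J$.

This paper works with the likelihood ratio alone. Theorem 1 proves the bound of [1, Theorem 5] under its stated step-size condition, for any rule of adapting the weights. Theorem 2 removes that condition for mirror descent with the unbiased gradient. Its proof sums one inequality that holds sample by sample, and takes a single expectation at the end. Neither proof uses a derivative of the variance, a Lipschitz or noise estimate, strong convexity of the entropy, or an external convergence theorem.

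Section II fixes the model and states the target bound. Section III contains the proofs. Section IV, which the proofs do not use, examines the limits of the statement, and Section V concludes.

## II. Background and Problem Setup

In the direct current model, the operating limits are linear inequalities $p^\top\omega^i\le b_i$, $1\le i\le J$, on the vector $p$ of power injections. Let $p$ have density $\upsilon$. This density is Gaussian in [1], but the proofs apply to any density. Put

$$H_i=\{p:p^\top\omega^i>b_i\},\qquad H=\bigcup_{i\le J}H_i,\qquad \Pi_i=\int_{H_i}\upsilon,\qquad \Pi=\int_H\upsilon .$$

We assume $J\ge2$ and $\Pi_i>0$ for all $i$. The task is to estimate the failure probability $\Pi$.

Let $a_i(p)=1[p\in H_i]/\Pi_i$, so that $a_i\upsilon$ is the density of $p$ conditioned on $H_i$. For a probability vector $x$, the mixture density and its likelihood ratio on $H$ are

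$$\upsilon_D(p,x)=\upsilon(p)\,x^\top a(p),\qquad w_x(p)=\frac1{x^\top a(p)} .$$

The variance of a one-sample estimate is

$$V(x)=F(x)-\Pi^2\ge0,\qquad F(x)=\int_H w_x\,\upsilon .$$

An adaptive sampler chooses $x^k$ from the earlier samples, draws $p^k\sim\upsilon_D(\cdot,x^k)$, and returns

$$\hat\Pi=\frac1N\sum_{k=1}^N w_k,\qquad w_k=w_{x^k}(p^k).$$

As in the derivation in [1], the parameter $\varepsilon>0$ is a lower bound on the weights. Throughout,

$$x_i^k\ge\varepsilon\qquad (i\le J,\ k\le N). \tag{1}$$

Let $X=\{x:\sum_i x_i=1,\ x_i\ge\delta\}$ and $V^*=\min_X V$. Both choices mentioned in [1] are allowed: the full simplex, $\delta=0$, and the truncated simplex, $\delta=\varepsilon$. The minimum is attained because $F$ is lower semicontinuous, by Fatou's lemma.

Theorem 5 of [1] concerns a multiplicative update with step size

$$\gamma=\eta\,\varepsilon\,\Pi^{-1}\sqrt{(\log J)/N},\qquad \eta>0. \tag{2}$$

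It asserts that if $\eta\sqrt{N/\log J}\le1$, then

$$\mathbb V(\hat\Pi)<\frac{V^*}N+\Big(\frac1\eta+5\eta^2\Big)\frac{\Pi\sqrt{\log J}}{\varepsilon N^{3/2}} . \tag{3}$$

The statement there appears to have two misprints. It equates the variance with $N^{-1}\sum_kV(x^k)$, where the correct expression is the one in (6) below. It also prints $5\eta^2$, where its derivation gives $5\eta$. We cover both coefficients. Table I collects the notation.

**Table I. Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $J$ | number of constraints | $N$ | number of samples |
| $\Pi$ | failure probability | $\hat\Pi$ | its estimate |
| $x^k$ | weights at step $k$ | $\varepsilon$ | lower bound on weights |
| $w_x$ | likelihood ratio | $L$ | $\Pi/\varepsilon$ |
| $F$, $V$ | its second moment and variance | $\gamma$ | step size |

## III. Failure Probability Estimation

### A. The Likelihood Ratio

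We use two properties of $w_x$. First, if $x>0$, then $w_x\upsilon_D=\upsilon$ on $H$. So for every fixed function $\phi\ge0$,

$$\mathbb E\big[w_k\,\phi(p^k)\,\big|\,p^1,\dots,p^{k-1}\big]=\int_H\phi\,\upsilon . \tag{4}$$

Second, the nonnegative numbers $x_ia_iw_x$ sum to one. If $x\ge\varepsilon$, it follows that on $H$

$$a_iw_x\le\frac1\varepsilon\ \text{ for all } i,\qquad w_x\le\frac\Pi\varepsilon=L . \tag{5}$$

The second bound comes from the first by choosing $i$ with $p\in H_i$ and using $\Pi_i\le\Pi$.

### B. Variance of the Adaptive Sampler

These two properties already give the main theorem of [1]. The variance identity below is that of Ryu and Boyd [5], and the use of a bounded ratio follows Hesterberg [3].

**Theorem 1.** *For any adaptive sampler satisfying (1), the estimate $\hat\Pi$ is unbiased and*

$$\mathbb V(\hat\Pi)=\frac1{N^2}\sum_{k=1}^N\mathbb E\,V(x^k)<\frac{\Pi^2}{\varepsilon N}. \tag{6}$$

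*If $\eta\sqrt{N/\log J}\le1$, then (3) holds, with either $5\eta^2$ or $5\eta$.*

*Proof.* By (4) with $\phi=1$, each $w_k-\Pi$ has mean zero given the past. Hence $\hat\Pi$ is unbiased and these variables are uncorrelated. Also $\mathbb Ew_k^2=\mathbb EF(x^k)$, which gives the identity in (6). By (5), $\mathbb Ew_k^2\le L\,\mathbb Ew_k=L\Pi$, and subtracting $\Pi^2>0$ gives the strict inequality. Finally, $\Pi\le1$ and the condition on $\eta$ give

$$\frac{\Pi^2}{\varepsilon N}\le\frac{\Pi}{\varepsilon N}\cdot\frac{\sqrt{\log J}}{\eta\sqrt N}.$$

The right side is one of the terms in (3), and the other terms are nonnegative. ∎

### C. Convergence of the Numerical Method

Theorem 1 holds even if the weights never move, so it says nothing about convergence to $V^*$. For that purpose $\eta$ should stay fixed as $N$ grows, and the text of [1] recommends $\eta=1/\sqrt5$. We now treat all step sizes.

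The entropic mirror descent step on $X$ is

$$x_i^{k+1}=\max\Big\{\delta,\ \frac{x_i^k\,e^{\gamma g_i}}{Z}\Big\},\qquad g=w_k^3\,a(p^k), \tag{7}$$

where $Z>0$ makes the weights sum to one. For $\delta=0$ this is the plain multiplicative update, and (1) is a hypothesis. For $\delta=\varepsilon$, condition (1) holds automatically once $x^1\in X$.

The conditional mean of $g$ is $\int_Hw_{x^k}^2\,a\,\upsilon=-\nabla V(x^k)$. This identifies $-g$ as the unbiased gradient that [1] calls for, but the proof does not use it. The exponent printed in [1, Eq. (10)] is different, and is examined in Section IV.

**Theorem 2.** *Let the weights follow (7) and satisfy (1). Let $x^1$ be uniform, or let $x_i^1\propto\Pi_i$. Then for every $\gamma>0$ and $N\ge1$,*

$$N\,\mathbb V(\hat\Pi)\le V^*+\frac{\log J}{\gamma N}+\gamma L^4 . \tag{8}$$

The proof specializes the potential argument for exponential weights [7]. The lower bound $\delta$ is handled as in the projection method of Herbster and Warmuth [11]. The identity $x^\top g=w^2$ is a one-sample form of the homogeneity used in [8].

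*Proof.* Put $c=\gamma L^2/\varepsilon$, so that $\gamma L^4=cL\Pi$. If $c>1$, then (8) follows from (6). Assume $c\le1$. By (5), $0\le\gamma g_i\le c$.

Let $u$ minimize $V$ on $X$. Since $F(u)<\infty$, the value $w_u=w_u(p^k)$ is almost surely finite. Fix $k$ and write $x=x^k$, $y=x^{k+1}$, $w=w_k$. By the definition of $g$, and because $(w-w_u)^2\ge0$,

$$x^\top g=w^2,\qquad u^\top g=\frac{w^3}{w_u}\ge2w^2-ww_u . \tag{9}$$

By (7), the numbers $d_i=\log\big(y_i/(x_ie^{\gamma g_i})\big)$ are at least $-\log Z$, with equality unless $y_i=\delta\le u_i$. Hence $(u-y)^\top d=\sum_i(u_i-y_i)(d_i+\log Z)\ge0$. Using $\log t\ge1-1/t$, and then $e^t-1\le t+t^2\le(1+c)t$ on $[0,c]$, we get

$$u^\top d\ \ge\ y^\top d\ \ge\ 1-\sum_ix_ie^{\gamma g_i}\ \ge\ -(1+c)\gamma\,x^\top g .$$

Add $\gamma u^\top g$ to both sides and apply (9):

$$\sum_iu_i\log\frac{x_i^{k+1}}{x_i^k}\ \ge\ \gamma\big[(1-c)\,w_k^2-w_k\,w_u(p^k)\big]. \tag{10}$$

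Sum (10) over $k\le N$. The left side telescopes to $S=\sum_iu_i\log(x_i^{N+1}/x_i^1)$. For the uniform start, $S\le\log J$ because $x_i^{N+1}\le1$. Lemma 1 below gives the same bound for the other start. Now take expectations. By (4), $\mathbb E[w_kw_u(p^k)]=F(u)$. Also $c\,\mathbb Ew_k^2\le cL\Pi=\gamma L^4$. Therefore

$$\frac1N\sum_{k=1}^N\mathbb Ew_k^2\le F(u)+\frac{\log J}{\gamma N}+\gamma L^4 .$$

Subtract $\Pi^2$ and use the identity in (6). ∎

The usual mirror descent bound gives $\log J$ for the uniform start, whereas [1] starts from $x_i^1\propto\Pi_i$. The following lemma covers that start.

**Lemma 1.** *Let $u$ minimize $V$ on $X$, and let $x^1\in X$ satisfy $x^1_i\propto\Pi_i$. Then $\sum_iu_i\log(y_i/x_i^1)\le\log J$ for every positive probability vector $y$.*

*Proof.* By concavity of the logarithm, it suffices to show that $u_i\le Jx_i^1$ for all $i$. This is clear if $u_i=\delta$. Otherwise, obtain $z$ from $u$ by lowering the $i$th coordinate by $t\in(0,u_i-\delta)$, and define $w_z$ and $F(z)$ by the same formulas as before. Since $z/(1-t)\in X$, we have $\Pi^2\le F(u)\le(1-t)F(z)$. Hence

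$$\Pi^2\le F(z)\le\frac{F(z)-F(u)}t=\int_{H_i}a_iw_uw_z\,\upsilon\le\frac{\Pi_i^2}{u_i(u_i-t)} .$$

Letting $t\to0$ gives $u_i\le\Pi_i/\Pi$. This is at most $Jx_i^1$, because $\sum_j\Pi_j\le J\Pi$. ∎

With the step size (2), Theorem 2 gives, for every $\eta>0$,

$$\mathbb V(\hat\Pi)\le\frac{V^*}N+\Big(\frac1\eta+\eta L^2\Big)\frac{\Pi\sqrt{\log J}}{\varepsilon N^{3/2}} . \tag{11}$$

This implies (3) with the coefficient $5\eta$ when $L^2<5$, and with $5\eta^2$ when $L^2<5\eta$. In particular, for rare failures, $\Pi\le\varepsilon$, both versions hold at the recommended $\eta=1/\sqrt5$ for all $N$. For arbitrary $\Pi$ and $\varepsilon$, the choice $\gamma=L^{-2}\sqrt{(\log J)/N}$ gives

$$\mathbb V(\hat\Pi)\le\frac{V^*}N+\frac{2\,\Pi^2\sqrt{\log J}}{\varepsilon^2N^{3/2}} .$$

## IV. Test Cases

The following examples show what goes wrong in (3) if the condition on $\eta$ is simply deleted. Fix $\eta>0$, take $\delta=\varepsilon=1/(2J)$, use the step size (2), and start from uniform weights. Implied constants may depend on $\eta$. For nonnegative exponents we have $Z\ge1$ in (7), so a weight with zero exponent never increases.

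### A. Degenerate Polytope

This is a one-dimensional version of a test case in [1]. Let $J\ge3$, $\tau>0$, $p\sim\mathcal N(0,\sigma^2)$, and

$$H_1=\{p>\sigma\tau\},\qquad H_2=\dots=H_J=\{p<-\sigma\tau\}.$$

All $\Pi_i$ equal $\Pi/2$, so the two starts coincide. Moreover,

$$V(x)=\frac{\Pi^2}{4x_1(1-x_1)}-\Pi^2,\qquad V^*=0 .$$

*a) The gradient must be corrected.* In place of $g_i$, Eq. (10) of [1] prints

$$\tilde g_i=\frac{\upsilon(p)\,1[p\in H_i]}{\sum_jx_j1[p\in H_j]}\le\frac1{\sigma\varepsilon}.$$

The quantities $\Pi$, $V$ and $\gamma$ do not depend on $\sigma$. For fixed $N$ and $\sigma\to\infty$, the iterates therefore tend uniformly to $x^1$, and $N\mathbb V(\hat\Pi)\to V(x^1)>0$. The bound that (3) places on $N\mathbb V(\hat\Pi)$ is independent of $\sigma$ and tends to zero as $N\to\infty$. Taking $N$ large and then $\sigma$ large violates (3), whatever the value of $\Pi$.

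*b) The constant must be corrected.* Consider any nonnegative exponents that vanish on satisfied constraints. Both $g$ and $\tilde g$ are of this kind. Until a sample falls in $H_1$ we have $x_1^k\le1/J$, so each draw hits $H_1$ with probability at most $1/J$. Let $J$ be even and $N=J/2$. With probability at least $1/2$ no draw hits $H_1$, and then $V(x^k)\ge\Pi^2(J/4-1)$ for all $k\le N$. By (6),

$$N\mathbb V(\hat\Pi)\ge\Pi^2(J-4)/8 .$$

The bound from (3) would be $O(\Pi\sqrt{J\log J})$, which is false for fixed $\Pi$ and large $J$.

### B. Polytope with Remote Faces

For the update (7), the restriction $L=O(1)$ following (11) is necessary up to a factor $\sqrt{\log J}$. Let $p\sim\mathcal N(0,1)$, $T>\tau>0$, and

$$H_1=\{p>\tau\},\qquad H_2=\{p<-\tau\},\qquad H_3=\dots=H_J=\{p>T\}.$$

Suppose that $L\ge1$ and $J$ is large, and put $\rho=\gamma\Pi^2J^3/32=\gamma L^2J/128$. This quantity is proportional to $N^{-1/2}$ and exceeds $4\log(2J)$ at $N=1$. So we can choose $N$ with $2\log(2J)\le\rho\le4\log(2J)$. Then (3) would give

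$$N\mathbb V(\hat\Pi)-V^*=O(\gamma L^2)=O\big((\log J)/J\big). \tag{12}$$

We claim that for large $T$, the minimum $m_k=\min(x_1^k,x_2^k)$ satisfies $m_k\le2^{(k-1)/N}/J$ for all $k\le N$. This holds for $k=1$. For the induction step there are two cases.

- If $p^k>T$, then $w_k\le\Pi_3/\varepsilon$. For large $T$ the exponents are so small that no weight grows by more than a factor $2^{1/N}$.
- Otherwise $p^k$ violates exactly one constraint $i\in\{1,2\}$. Let $j$ be the other one. If $x_j^k=m_k$, then $m_{k+1}\le m_k$. If $x_i^k=m_k\le2/J$, then $\gamma g_i=\gamma\Pi^2/(4m_k^3)\ge\rho$. Hence $Z\ge\varepsilon e^\rho\ge1/\varepsilon$ and $x_j^{k+1}=\varepsilon$.

It follows that $F(x^k)\ge(\Pi/2-\Pi_3)\,\Pi J/4\ge\Pi^2J/9$ for large $T$. On the other hand, $X$ contains a point with $x_1=x_2\ge1/4$, so $V^*\le\Pi^2$. Thus

$$N\mathbb V(\hat\Pi)-V^*\ge\Pi^2(J/9-2),$$

which is of order $L^2/J$. This contradicts (12) once $L\ge C\sqrt{\log J}$, for a constant $C$ depending only on $\eta$.

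## V. Conclusion

Under its stated step-size condition, the variance bound of Lukashevich and Maximov follows from the single inequality $w_x\le\Pi/\varepsilon$. For mirror descent with the unbiased gradient, convergence to the optimal variance follows by summing (10), with no condition on the step size. The resulting bound keeps the $\sqrt{\log J}\,N^{-3/2}$ remainder and recovers the original constants for rare failures. The test cases show that those constants cannot hold in general once the step-size condition is removed.
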